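\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Global Superlinear Convergence of Accelerated\\ High-order Methods without Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kamzolov et al.\ proved that basic high-order methods converge globally superlinearly on strongly convex functions, and asked whether accelerated methods do too. We study this question for convex functions with a Lipschitz $p$-th derivative, $p\ge2$. First, we give an accelerated method that makes one tensor step per iteration, has no line search and no restarts, and needs only a bound on the Lipschitz constant. It has the optimal convex rate $O(t^{-(3p+1)/2})$. Under a growth condition of unknown degree $2\le q<p+1$ and unknown condition number $\kappa$, it finds an $\varepsilon$-solution in $O(\kappa^{2/(3p+1)}+\log\log\frac1\varepsilon)$ iterations. For $q\ge p+1$ it converges linearly or sublinearly, and in all regimes the orders are those of the known deterministic lower bounds. Second, we determine the behavior of the standard Monteiro--Svaiter acceleration on strongly convex functions. It needs $O(\kappa^{2/(3p-1)}+\log\frac1\varepsilon)$ iterations. Worst-case runs with exact tensor steps and exact step sizes show that neither the logarithm nor, in high dimension, the exponent can be improved. So this method is not superlinear in general, and for $p=2$ its exponent is $2/5$, against the optimal $2/7$.
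\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}
\min_{x\in\R^d} f(x),
\end{equation}
where $f$ is convex, has a nonempty set of minimizers $X^*$, and is smooth of order $p\ge2$.
\begin{definition}
The $p$-th derivative of $f$ is \textbf{$L_p$-Lipschitz} if $\|D^pf(x)-D^pf(y)\|_{op}\le L_p\|x-y\|$ for all $x,y$.
\end{definition}
We write $\Delta(x)=f(x)-f^*$, denote by $\dist(x)$ the distance from $x$ to $X^*$, and put $R=\dist(x_0)$.
\begin{definition}
For $q\ge2$ and $\mu>0$, the function $f$ has \textbf{$\mu$-growth of degree $q$} if
\begin{equation}\label{eq:growth}
\Delta(x)\ge\tfrac{\mu}{q}\dist(x)^q\qquad\text{whenever }\dist(x)\le R.
\end{equation}
\end{definition}
Strong convexity gives \eqref{eq:growth} with $q=2$, and uniform convexity gives it with general $q$. The minimizer need not be unique. For a method with regularization parameter $M\ge pL_p$, $M>0$, we set
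\begin{equation}
H=\frac{M}{p!},\qquad \kappa=1+\frac{HR^{p+1-q}}{\mu}.
\end{equation}

Kamzolov et al.\ \cite{optami} showed that the Cubic Regularized Newton method \cite{np} and the Basic Tensor method \cite{nes} converge globally superlinearly on uniformly star-convex functions of degree $q\le p$. These methods do not need $\mu$ or $q$, but their dependence on the condition number has exponent $1/p$. The optimal exponent is $2/(3p+1)$ \cite{ass,ks}. It is usually reached by restarting the acceleration of Monteiro and Svaiter \cite{ms} on a schedule computed from $\mu$ and $q$ \cite{ass,gas}. Another route builds $\mu$ into the recursion, which also gives a superlinear rate \cite{alves}.

In the experiments of \cite{optami}, several accelerated methods appear superlinear although they are never restarted and do not know $\mu$. That paper leaves the theory of this effect open. We address two questions:
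\begin{center}\textit{
Can an accelerated method be optimal and globally superlinear without restarts and without $\mu$, $q$ or $R$?\\
Does the standard Monteiro--Svaiter acceleration already have these properties?}
\end{center}
The answers are yes and no, respectively.

\textbf{Contributions.}
\begin{enumerate}
\item \textbf{Accelerated Tensor Method with Friction.} We propose a single-loop method whose only parameter is $M\ge pL_p$. On convex functions it has the rate $O(HR^{p+1}t^{-(3p+1)/2})$. Under \eqref{eq:growth}, for $\varepsilon\le\mu R^q/3$, its iteration complexity is
\[
\begin{array}{ll}
O\big(\kappa^{\frac2{3p+1}}+\log\log\frac{\mu R^q}{\varepsilon}\big)&\text{if }q<p+1,\\[3pt]
O\big(\kappa^{\frac2{3p+1}}\log\frac{\mu R^q}{\varepsilon}\big)&\text{if }q=p+1,\\[3pt]
O\big(\kappa^{\frac2{3p+1}}(\frac{\mu R^q}{\varepsilon})^{\frac{2(q-p-1)}{q(3p+1)}}\big)&\text{if }q>p+1.
\end{array}
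\]
For $M=pL_p$, these are the orders of the lower bounds for deterministic methods in high dimension \cite{ass,ks,bb,bai}. To our knowledge, no earlier high-order method attains all of them at once, free of extra logarithms, without knowing $\mu$, $q$, $R$ or $f^*$.
\item \textbf{Sharp Complexity of Monteiro--Svaiter Acceleration.} On strongly convex functions, every run of the unmodified scheme needs $O(\kappa^{2/(3p-1)}+\log\frac{\mu R^2}{\varepsilon})$ iterations. For runs with exact tensor steps and step sizes, we give a one-dimensional function on which convergence is only linear. We also give high-dimensional functions on which such a run needs $\kappa^{2/(3p-1)-o(1)}$ iterations to reach accuracy $\mu R^2/\kappa$.
\end{enumerate}

\section{Basic Methods}
\textbf{Notation.} The norm is Euclidean. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, the constants $c,C>0$ depend only on $p$ and, when growth is assumed, on $q$.

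\textbf{Tensor step.} Let $\Phi_{y,p}$ be the Taylor polynomial of order $p$ of $f$ at $y$. The Basic Tensor step is
\[
\T(y)=\argmin_z\Big\{\Phi_{y,p}(z)+\tfrac{M}{(p+1)!}\|z-y\|^{p+1}\Big\}.
\]
This subproblem is convex for $M\ge pL_p$ \cite{nes}. Let $z=\T(y)$ and $r=\|z-y\|$. If $r=0$, then $z$ is a minimizer and we stop, so we assume $r>0$. Put $\lambda=1/(Hr^{p-1})$. The optimality condition is $z-y+\lambda\nabla\Phi_{y,p}(z)=0$, and $\|\nabla f(z)-\nabla\Phi_{y,p}(z)\|\le L_pr^p/p!$. Hence
\begin{equation}\label{eq:hpe}
\|z-y+\lambda\nabla f(z)\|\le\sigma r
\end{equation}
with $\sigma=1/2$. In particular, $\frac12Hr^p\le\|\nabla f(z)\|\le\frac32Hr^p$.

The next lemma is the one-step estimate of \cite{ms}, with the truncated weight introduced in \cite{carmon}.
\begin{lemma}\label{lem:step}
Let $A\ge0$, $\theta\in(0,1]$ and $y=(1-\theta)x+\theta v$. Let $z$ and $\lambda>0$ satisfy \eqref{eq:hpe} with $r=\|z-y\|$ and $\sigma<1$. Suppose $0<a\le\lambda/\theta$ and $a(1-\theta)\le A\theta$. Put $\hat A=A+a$, $x^+=x+\frac{a}{\theta\hat A}(z-x)$ and $\hat v=v-a\nabla f(z)$. Then, for every $x^*\in X^*$,
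\[
2\hat A\Delta(x^+)+\|\hat v-x^*\|^2\le2A\Delta(x)+\|v-x^*\|^2-(1-\sigma^2)\frac{ar^2}{\theta\lambda}.
\]
\end{lemma}
\begin{proof}
Let $g=\nabla f(z)$. Since $a\le\theta\hat A$, convexity gives
\begin{gather*}
\hat A\Delta(x^+)\le(\hat A-\tfrac a\theta)\Delta(x)+\tfrac a\theta\Delta(z),\\
\Delta(z)\le(1-\theta)\Delta(x)+\la g,z-y\ra+\theta\la g,v-x^*\ra.
\end{gather*}
Therefore $\hat A\Delta(x^+)\le A\Delta(x)+\frac a\theta\la g,z-y\ra+a\la g,v-x^*\ra$. Squaring \eqref{eq:hpe} gives $2\la g,y-z\ra\ge\lambda\|g\|^2+(1-\sigma^2)r^2/\lambda$. Also, $2a\la g,v-x^*\ra=\|v-x^*\|^2-\|\hat v-x^*\|^2+a^2\|g\|^2$. The claim follows because $a^2\le a\lambda/\theta$.
\end{proof}

\section{Global Superlinear Convergence of the Accelerated Tensor Method with Friction}
Algorithm~\ref{alg} starts from the line-search-free scheme of \cite{carmon} and makes two changes.

The first change is friction. After each accelerated step, the method keeps only one fifth of the gain in $\log A_t$ and moves $v_t$ toward $x_t$. Under growth, the Lyapunov function then decays like a power of $A_t$. For a first-order method with a fixed step size, such a decay is only a polynomial rate. For a tensor method, a smaller Lyapunov function allows larger steps, so $A_t$ grows faster. When $q<p+1$, this feedback gives superlinear convergence.

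The second change is that the method doubles or halves its guess $h_t$ for the increment of $\log A_t$. This lets $A_t$ grow doubly exponentially.

\begin{algorithm}[H]
\caption{Accelerated Tensor Method with Friction}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} starting point $x_0$, constant $M\ge pL_p$; $H=M/p!$.
\STATE $x_1=\T(x_0)$, \ $r_0=\|x_1-x_0\|$, \ $A_1=1/(Hr_0^{p-1})$, \ $v_1=x_0-A_1\nabla f(x_1)$, \ $h_1=1$
\FOR{$t\ge1$}
\STATE $\theta_t=1-e^{-h_t}$, \ $y_t=(1-\theta_t)x_t+\theta_tv_t$
\STATE $z_t=\T(y_t)$, \ $r_t=\|z_t-y_t\|$, \ $\lambda_t=1/(Hr_t^{p-1})$
\STATE $a_t=\min\{(e^{h_t}-1)A_t,\ \lambda_t/\theta_t\}$, \ $\hat A_t=A_t+a_t$
\STATE $x_{t+1}=x_t+\frac{a_t}{\theta_t\hat A_t}(z_t-x_t)$, \ $\hat v_t=v_t-a_t\nabla f(z_t)$
\STATE $A_{t+1}=A_t^{4/5}\hat A_t^{1/5}$, \ $v_{t+1}=x_{t+1}+(A_t/A_{t+1})^2(\hat v_t-x_{t+1})$ \hfill (friction)
\STATE $h_{t+1}=2h_t$ if $a_t=(e^{h_t}-1)A_t$ (a \emph{full} step), and $h_{t+1}=h_t/2$ otherwise (a \emph{truncated} step)
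\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $f$ be convex with an $L_p$-Lipschitz $p$-th derivative, $p\ge2$, and $X^*\neq\emptyset$. Then Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:convex}
\Delta(x_t)\lesssim HR^{p+1}t^{-(3p+1)/2}\qquad\text{for all }t\ge1.
\end{equation}
Suppose also that \eqref{eq:growth} holds, and put $K=\kappa^{2/(3p+1)}$. Then, for all $t\ge CK$,
\begin{equation}\label{eq:rates}
\frac{\Delta(x_t)}{\mu R^q}\le
\begin{cases}
\exp(-e^{ct}),&2\le q<p+1,\\
\exp(-ct/K),&q=p+1,\\
C\,(K/t)^{\frac{q(3p+1)}{2(q-p-1)}},&q>p+1.
\end{cases}
\end{equation}
\end{theorem}

The proof uses four lemmas. Put $\beta=\frac1{p-1}$, $\ell(A)=(HA)^{-\beta}$, $\rho_t=(A_t/A_{t+1})^2$, and
\begin{gather*}
S_t^2=2A_t\Delta(x_t)+\dist(v_t)^2,\qquad \hat S_t^2=2\hat A_t\Delta(x_{t+1})+\dist(\hat v_t)^2,\\
W_t=\max\{S_t,\dist(x_t)\},\qquad \delta_t=\frac{a_tr_t^2}{\theta_t\lambda_t}.
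\end{gather*}
Lemma~\ref{lem:step} with $A=0$ and $\theta=1$ gives $S_1^2+\frac34r_0^2\le R^2$. Thus $\ell(A_1)=r_0\le2R$ and $W_1\le3R$.

\begin{lemma}
Every iteration satisfies
\begin{gather}
\hat S_t^2\le S_t^2-\tfrac34\delta_t,\qquad S_{t+1}\le\rho_t\hat S_t+(1-\rho_t)\dist(x_{t+1}),\label{eq:S}\\
W_{t+1}\le W_t+\big(\delta_t\,\ell(A_t)^{p-1}\big)^{1/(p+1)}.\label{eq:W}
\end{gather}
A full step increases $\log A_t$ by $h_t/5$. A truncated step satisfies
\begin{equation}\label{eq:trunc}
\delta_t>\ell(A_t)^2\,\theta_t^{-2-4\beta}e^{-2\beta h_t}.
\end{equation}
\end{lemma}
\begin{proof}
The first inequality is Lemma~\ref{lem:step}, with $x^*$ the projection of $v_t$ onto $X^*$. Next, $A_{t+1}=\rho_t^2\hat A_t$, and convexity of $\dist$ gives $\dist(v_{t+1})\le\rho_t\dist(\hat v_t)+(1-\rho_t)\dist(x_{t+1})$. The triangle inequality in $\R^2$ gives the second inequality.

Let $u=a_t/(\theta_t\hat A_t)\le1$. Then $x_{t+1}=(1-u\theta_t)x_t+u\theta_tv_t+u(z_t-y_t)$, so $\dist(x_{t+1})\le W_t+ur_t$. Moreover,
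\[
(ur_t)^{p+1}\le ur_t^{p+1}=\delta_t/(H\hat A_t)\le\delta_t\,\ell(A_t)^{p-1}.
\]
Together with \eqref{eq:S}, this proves \eqref{eq:W}.

In a full step, $\hat A_t=e^{h_t}A_t$. In a truncated step, $\delta_t=r_t^2/\theta_t^2$, $r_t=(H\lambda_t)^{-\beta}$ and $\lambda_t<\theta_t^2e^{h_t}A_t$, which gives \eqref{eq:trunc}.
\end{proof}

We now count iterations. Fix a horizon $n$ and put $B_j=e^jA_1$ and $\ell_j=\ell(B_j)$ for $j\ge0$. \emph{Epoch} $j$ consists of the iterations $t\le n$ with $B_j\le A_t<B_{j+1}$. Epochs are used only in the analysis.

\begin{lemma}\label{lem:count}
Suppose $W_t\le\bar W_j$ throughout epoch $j$, for each $j$. Put $N_j=\max\{1,(\bar W_j/\ell_j)^{\frac{2(p-1)}{3p+1}}\}$. Then the sum of $\delta_t$ over epoch $j$ is at most $4\bar W_j^2$, and epochs $0,\dots,J$ contain $O(\sum_{j\le J}N_j)$ iterations.
\end{lemma}
\begin{proof}
If $t$ and $t+1$ lie in epoch $j$, then \eqref{eq:S} gives $\frac34\delta_t\le S_t^2-S_{t+1}^2+(1-\rho_t)\bar W_j^2$. The numbers $1-\rho_t\le2\log(A_{t+1}/A_t)$ sum to at most $2$ over these $t$. The last iteration of the epoch has $\frac34\delta_t\le S_t^2$. Summing proves the first claim.

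Call an iteration of epoch $j$ \emph{charged} if it is full with $h_t>1/(2N_j)$, or truncated with $h_t<2/N_j$. There are at most $10N_j+1$ of the first kind. By \eqref{eq:trunc} and $\theta_t\le h_t<2$, each one of the second kind has $\delta_t\gtrsim\ell_j^2N_j^{2+4\beta}$. Since $\frac{2(p-1)}{3p+1}=\frac2{3+4\beta}$, we have $\bar W_j^2\le\ell_j^2N_j^{3+4\beta}$. So there are $O(N_j)$ charged iterations.

Consider the potential $|\log_2(h_tN_j)|$. An uncharged iteration lowers it by one, and a charged iteration raises it by at most one. It starts at $\log_2N_0$. Passing from epoch $j$ to the next nonempty epoch $j'$ changes it by at most $\log_2N_j+\log_2N_{j'}$. This proves the second claim.
\end{proof}

Friction lets the errors of the tensor steps enter $v_t$, so boundedness of the iterates needs a proof.

\begin{lemma}\label{lem:bounded}
For all $t$ we have $W_t\le\bar R$, where $\bar R=CR\ge R$ and $C$ depends only on $p$.
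\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:count} with $\bar W_j=\bar W:=\max\{R,W_1,\dots,W_n\}$. Since $\ell_j\le2Re^{-\beta j}$, the sum of the $N_j$ is geometric. So epoch $j$ has $n_j\lesssim(\bar W/\ell_j)^{2\chi}$ iterations, where $\chi=\frac{p-1}{3p+1}$. By H\"older's inequality, the increments in \eqref{eq:W} over this epoch sum to at most
\[
n_j^{p/(p+1)}\big(4\bar W^2\ell_j^{p-1}\big)^{1/(p+1)}\lesssim\bar W^{1-\chi}\ell_j^{\chi}.
\]
Summing over $j$ gives $\bar W\le3R+C\bar W^{1-\chi}R^\chi$. Hence $\bar W\lesssim R$, uniformly in $n$.
\end{proof}

Now assume \eqref{eq:growth}. Convexity along the segment from $x$ to its projection onto $X^*$ extends it to
\[
\Delta(x)\ge\mu'\dist(x)^q\qquad\text{for }\dist(x)\le\bar R,
\]
with $\mu'\asymp\mu$. With the convention $1/0=\infty$, define
\[
\gamma=\min\Big\{\frac32,\frac1{q-2}\Big\},\qquad A_*=\max\Big\{A_1,\frac{4^q\bar R^{2-q}}{\mu'}\Big\},\qquad \bar S(A)=\bar R\min\{1,(A_*/A)^\gamma\}.
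\]
Note that $\gamma\le5/q$.

\begin{lemma}\label{lem:envelope}
Under \eqref{eq:growth}, $W_t\le\bar S(A_t)$ for all $t$, and $HA_*R^{p-1}\lesssim\kappa$.
\end{lemma}
\begin{proof}
Since $\gamma(q-2)\le1$, the function $A\,\bar S(A)^{q-2}$ is nondecreasing. Therefore
\begin{equation}\label{eq:quarter}
\big(\bar S(A)^2/(\mu'A)\big)^{1/q}\le\bar S(A)/4\qquad\text{for }A\ge A_*.
\end{equation}
We use induction. Lemma~\ref{lem:bounded} covers all indices with $A_t\le A_*$, including $t=1$. Suppose $A_{t+1}>A_*$, and put $B=\max\{A_t,A_*\}$ and $\omega=A_{t+1}/B$. Then
\[
\rho_t\le\omega^{-2},\qquad \hat A_t=A_{t+1}^5/A_t^4\ge B\omega^5,\qquad \hat S_t\le\bar S(B).
\]
So $\mu'\dist(x_{t+1})^q\le\Delta(x_{t+1})\le\bar S(B)^2/(B\omega^5)$. By \eqref{eq:quarter} and $\gamma\le5/q$, we get $\dist(x_{t+1})\le\omega^{-\gamma}\bar S(B)/4$. Now \eqref{eq:S} gives
\[
S_{t+1}\le\bar S(B)\big[\omega^{-2}+\tfrac14(1-\omega^{-2})\omega^{-\gamma}\big]\le\omega^{-\gamma}\bar S(B)=\bar S(A_{t+1}),
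\]
because $\frac14(1-\omega^{-2})\le1-\omega^{-1/2}\le1-\omega^{\gamma-2}$. This completes the induction.

For the last claim, only $HA_1R^{p-1}=(R/r_0)^{p-1}$ needs a bound. If $r_0<R/2$, then $\dist(x_1)\ge R/2$. Convexity and growth give $\mu'\dist(x_1)^{q-1}\le\|\nabla f(x_1)\|\le\frac32Hr_0^p$. Hence $(R/r_0)^p\lesssim\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:count} with $\bar W_j=\bar R$ gives $t\lesssim(HA_tR^{p-1})^{2/(3p+1)}$. Since $\Delta(x_t)\le\bar R^2/(2A_t)$, this proves \eqref{eq:convex}.

Under growth, take $\bar W_j=\bar S(B_j)$. By Lemma~\ref{lem:envelope}, the $N_j$ with $B_j\le A_*$ sum to $O(K)$. For $B_j>A_*$ and $A_t\ge A_*$ we have
\begin{equation}\label{eq:late}
N_j\lesssim1+K\Big(\frac{B_j}{A_*}\Big)^{\frac{2(1-\gamma(p-1))}{3p+1}},\qquad \Delta(x_t)\lesssim\mu R^q\Big(\frac{A_*}{A_t}\Big)^{1+2\gamma}.
\end{equation}

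\emph{Case $q=p+1$.} Here $\gamma=\beta$ and $N_j\lesssim K$. So $t\lesssim K(1+\log(A_t/A_*))$, which gives \eqref{eq:rates}.

\emph{Case $q>p+1$.} Here $\gamma=\frac1{q-2}<\beta$. A geometric sum gives $t\lesssim K(A_t/A_*)^{\frac{2(q-p-1)}{(q-2)(3p+1)}}$. Since $1+2\gamma=\frac q{q-2}$, we obtain \eqref{eq:rates}.

\emph{Case $q<p+1$.} Here $\gamma>\beta$. Since $\bar R/\ell(A_*)\lesssim\kappa^\beta$, there is $\tilde A\in[A_*,C\kappa^CA_*]$ such that
\[
\bar S(A)\le\tfrac12\ell(A)(\tilde A/A)^{\gamma-\beta}\qquad\text{for }A\ge\tilde A.
\]
By \eqref{eq:late} and Lemma~\ref{lem:count}, the first index $t_1$ with $A_{t_1}\ge\tilde A$ satisfies $t_1\lesssim K+\log\kappa\lesssim K$. For $t\ge t_1$, put $w_t=1+\log(A_t/\tilde A)$. In a truncated step, \eqref{eq:trunc} and $\delta_t\le\frac43S_t^2$ give
\[
e^{-2\beta h_t}<\tfrac13e^{-2(\gamma-\beta)(w_t-1)}.
\]
So a truncated step has $h_t>c_0w_t$, for a constant $c_0>0$.

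Consider $P_t=\max\{0,\log_2(2h_t/(c_0w_t))\}$. A truncated step lowers it by at least one. A full step raises it by at most one, and only if $h_t>c_0w_t/4$, in which case $w_{t+1}\ge(1+c_0/20)w_t$. Hence the number of truncated steps in $[t_1,t)$ is $O(P_{t_1}+\log w_t)$.

The number of full steps exceeds the number of truncated ones by $\log_2(h_t/h_{t_1})$. We have $|\log_2h_{t_1}|\le t_1$. Also $h_t\le\max\{h_{t_1},10w_t\}$, because a full step $i$ has $h_{i+1}=10(w_{i+1}-w_i)$. Altogether, $t\lesssim K+\log w_t$. Thus $w_t\ge e^{ct}$ for $t\ge CK$. By \eqref{eq:late}, $\Delta(x_t)\lesssim\mu R^qe^{-w_t}$, and adjusting the constants gives \eqref{eq:rates}.
\end{proof}

Theorem~\ref{thm:main} bounds the gaps by a superlinear sequence. The definition in \cite{optami} asks for a bound on the ratio of consecutive gaps. One more tensor step per iteration provides it.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $q<p+1$ and let the inequality in \eqref{eq:growth} hold on all of $\R^d$. Put $\bar x_1=x_1$, and let $\bar x_{t+1}$ be the better of $x_{t+1}$ and $\T(\bar x_t)$. Then $\bar x_t$ satisfies \eqref{eq:convex} and \eqref{eq:rates}. Moreover, $\Delta(\bar x_{t+1})\le\zeta_t\Delta(\bar x_t)$, where $1>\zeta_t>\zeta_{t+1}\to0$ and $\zeta_t$ depends only on $t,p,q,H,\mu,R$.
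\end{corollary}
\begin{proof}
Clearly $\Delta(\bar x_t)\le\Delta(x_t)$. As in \cite{optami}, $f(\T(x))\le\min_z\{f(z)+H\|z-x\|^{p+1}\}$. Take $z$ on the segment from $\bar x_t$ to its projection onto $X^*$. With $\epsilon_t$ the bound in \eqref{eq:convex}, this gives the claim for
\[
\zeta_t=\min_{\alpha\in[0,1]}\Big\{1-\alpha+\alpha^{p+1}H(q/\mu)^{\frac{p+1}q}\epsilon_t^{\frac{p+1}q-1}\Big\}.\qedhere
\]
\end{proof}

\section{Monteiro--Svaiter Acceleration on Strongly Convex Functions}
We now turn to the standard scheme \cite{ms}, which underlies the near-optimal tensor methods \cite{gas,bubeck,jiang}. In this section $f$ is $\mu$-strongly convex, so $q=2$.

Fix $\sigma\in(0,1)$ and $\zeta>0$. A \emph{run} starts from $A_0=0$ and $v_0=x_0$. For each $t\ge1$ it selects $\lambda_t>0$ and $x_t$ such that
\begin{equation}\label{eq:ms}
\begin{gathered}
A_t=A_{t-1}+a_t,\quad a_t^2=\lambda_tA_t,\quad \theta_t=a_t/A_t,\quad y_t=(1-\theta_t)x_{t-1}+\theta_tv_{t-1},\\
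\|\xi_t\|\le\sigma r_t,\qquad \lambda_tHr_t^{p-1}\ge\zeta,\qquad v_t=v_{t-1}-a_tg_t.
\end{gathered}
\end{equation}
Here $a_t>0$, $g_t=\nabla f(x_t)$, $r_t=\|x_t-y_t\|$ and $\xi_t=x_t-y_t+\lambda_tg_t$. We call a run \emph{exact} if $x_t=\T(y_t)$ and $\lambda_tHr_t^{p-1}=1$ for all $t$. Exact runs satisfy \eqref{eq:ms} with $\sigma=1/2$ and $\zeta=1$. Every run obeys
\begin{equation}\label{eq:kin}
A_tx_t=A_{t-1}x_{t-1}+a_tv_t+A_t\xi_t.
\end{equation}

\begin{theorem}\label{thm:upper}
Let $f$ be differentiable and $\mu$-strongly convex, and let $\varepsilon\le\mu R^2$. Every run \eqref{eq:ms} satisfies $\Delta(x_t)\le\varepsilon$ for
\[
t\ge C\Big(\kappa^{2/(3p-1)}+\log\frac{\mu R^2}{\varepsilon}\Big),
\]
where $C$ depends only on $p,\sigma,\zeta$.
\end{theorem}
\begin{proof}
Let $E_t=2A_t\Delta(x_t)+\|v_t-x^*\|^2$ and $\delta_t=r_t^2/\theta_t^2$. Lemma~\ref{lem:step} gives $E_{t-1}-E_t\ge(1-\sigma^2)\delta_t$. From \eqref{eq:ms},
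\begin{equation}\label{eq:small}
\|a_tg_t\|\le2\sqrt{\delta_t},\qquad\|A_t\xi_t\|\le a_t\sqrt{\delta_t}.
\end{equation}
Put $E=E_{t_0}$ and suppose $E_{t_0+n}>E/2$. We claim that
\begin{equation}\label{eq:halving}
n\lesssim1+\big(HE^{(p-1)/2}/\mu\big)^{2/(3p-1)}.
\end{equation}
We may assume that $n$ exceeds a large constant.

\emph{Many steps are long.} The $\delta_t$ of these $n$ steps sum to $O(E)$. So at least half of the steps are \emph{good}, meaning $\delta_t\lesssim E/n$. Put $\Lambda=H(E/n)^{(p-1)/2}$. The large-step condition reads $\theta_t^{p+1}A_tH\delta_t^{(p-1)/2}\ge\zeta$, so a good step has $\theta_t^{p+1}A_t\gtrsim1/\Lambda$. Hence
\[
A_t^{1/(p+1)}-A_{t-1}^{1/(p+1)}\ge\tfrac{1}{p+1}\theta_tA_t^{1/(p+1)}\gtrsim\Lambda^{-1/(p+1)}.
\]
Call the second half of the good steps \emph{late}. A late step has $A_t\gtrsim n^{p+1}/\Lambda$, and therefore $\lambda_t=\theta_t^2A_t\gtrsim\bar\lambda:=n^{p-1}/\Lambda$. Put
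\[
Z=n\mu\bar\lambda=\frac{\mu\,n^{(3p-1)/2}}{HE^{(p-1)/2}}.
\]
At a late step, strong convexity and \eqref{eq:small} give
\begin{equation}\label{eq:pot}
2A_t\Delta(x_t)\le\frac{\|a_tg_t\|^2}{\mu\lambda_t}\lesssim\frac EZ,\qquad A_t\|x_t-x^*\|\lesssim\Big(\frac{A_tE}{\mu Z}\Big)^{1/2}.
\end{equation}

\emph{Some $v_k$ is close to $x^*$.} Fix a small constant $\eta$, and let $m=\lceil\eta\sqrt n\rceil\le2\eta\sqrt n$. The late steps contain $\gtrsim n/m$ disjoint groups of $m+1$ consecutive late steps. Since $\sum_t\sqrt{\delta_t}\lesssim\sqrt{nE}$, one group, with endpoints $k<j$, has
\[
\sum_{k<t\le j}\sqrt{\delta_t}\lesssim\eta\sqrt E.
\]
By \eqref{eq:small}, $\|v_t-v_k\|\lesssim\eta\sqrt E$ for $k<t\le j$. Summing \eqref{eq:kin} over these $t$ gives
\[
\|v_k-x^*\|\le\frac{A_j\|x_j-x^*\|+A_k\|x_k-x^*\|}{A_j-A_k}+C\eta\sqrt E.
\]
Since $\sqrt{A_t}-\sqrt{A_{t-1}}\ge\sqrt{\lambda_t}/2$, we have $A_j-A_k\gtrsim m(A_j\bar\lambda)^{1/2}$. With \eqref{eq:pot}, this yields
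\[
E_k\lesssim E\big(Z^{-1}+(\eta Z)^{-2}+\eta^2\big).
\]
But $E_k>E/2$. For small enough $\eta$ this forces $Z\lesssim1$, which is \eqref{eq:halving}.

Finally, $E_0=R^2$ and $r_1\lesssim R$, so $A_t\ge\lambda_1\gtrsim1/(HR^{p-1})$ and $\Delta(x_t)\lesssim HR^{p-1}E_t$. Thus $O(1+\log(\kappa\mu R^2/\varepsilon))$ halvings suffice. Summing \eqref{eq:halving} over them finishes the proof.
\end{proof}

The next two theorems show that both terms are needed. The logarithm comes from the update of $v_t$, which multiplies a Taylor error of order $r_t^p$ by a weight of order $r_t^{1-p}$.

\begin{theorem}\label{thm:linear}
Let $\sigma_0=\frac1{12p}$ and $f(x)=\frac12x^2+\frac{\sigma_0H}{p+1}|x|^{p+1}$ on $\R$, so that $L_p=\sigma_0M$. If $x_0\ne0$ is small enough, there is $c_1>0$ such that every exact run satisfies $\Delta(x_t)\ge c_1(\sigma_0/4)^{2pt}$ for all $t\ge1$.
\end{theorem}
\begin{proof}
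By \eqref{eq:hpe}, $g_t$ has the sign of $y_t-x_t$. It also has the sign of $x_t$. So $x_t$ lies between $0$ and $y_t$. On that half-line $f$ is a polynomial of degree $p+1$, so $|\xi_t|=\sigma_0r_t$. Also $|x_t|\le|g_t|\le\frac32Hr_t^p$. Take $x_0$ so small that $r_t\le|x_0|$ implies $|x_t|\le\sigma_0^2r_t/100$.

We show by induction that
\[
r_t\le|x_0|,\qquad\theta_t\ge\tfrac34,\qquad\tfrac12\sigma_0r_t\le|v_t|\le2\sigma_0r_t.
\]
For $t=1$ this follows from $\theta_1=1$ and $v_1=x_1-\xi_1$. If it holds for $t$, then $r_{t+1}\le|y_{t+1}|\le2\sigma_0r_t\le r_t/12$. So
\[
\frac{\theta_{t+1}^2}{1-\theta_{t+1}}=\frac{\lambda_{t+1}}{A_t}\ge12\theta_t^2>\frac94,
\]
and $\theta_{t+1}\ge3/4$. Hence $|y_{t+1}|\ge\sigma_0r_t/3$ and $r_{t+1}\ge\sigma_0r_t/4$. It follows that $|x_t|+|x_{t+1}|\le\sigma_0r_{t+1}/20$. By \eqref{eq:kin}, $\theta_{t+1}v_{t+1}=x_{t+1}-(1-\theta_{t+1})x_t-\xi_{t+1}$, which completes the induction.

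We have shown $r_{t+1}\ge\sigma_0r_t/4$ for all $t$. Near $0$, $\Delta(x_t)\gtrsim g_t^2\gtrsim H^2r_t^{2p}$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $p\ge2$ and $\eta_0>0$. Let $M,\mu,R>0$ be such that $\kappa=1+HR^{p-1}/\mu$ is sufficiently large. Then there are a dimension $d$, a $\mu$-strongly convex function on $\R^d$ with $L_p\le M/p$, and an exact run with $\|x_0-x^*\|\le R$, such that
\[
\Delta(x_t)\ge\mu R^2/\kappa\qquad\text{for all }1\le t\le\kappa^{\frac2{3p-1}-\eta_0}.
\]
\end{theorem}
Algorithm~\ref{alg} reaches this accuracy in $O(\kappa^{2/(3p+1)})$ iterations. We prove Theorem~\ref{thm:lower} in Appendix~\ref{ap:lower}. On a quadratic with many frequencies, the iterates oscillate in ever new directions and never return to an earlier position. This leaves room to tilt the function along their path while keeping it strongly convex. The tilt sustains the oscillation until the number of iterations is nearly the bound of Theorem~\ref{thm:upper}.

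\section{Conclusion}
\textbf{Limitations.} Our results need convexity, while the results of \cite{optami} for basic methods also cover star-convex functions. Algorithm~\ref{alg} needs a bound on $L_p$. Theorems~\ref{thm:linear} and~\ref{thm:lower} concern exact runs, and we do not claim that every line-search implementation follows such a run. The constants are not optimized, and we report no experiments.

\textbf{Conclusion and Future work.} An accelerated high-order method can adapt to unknown growth, converge globally superlinearly when $q<p+1$, and keep the optimal complexity. The standard Monteiro--Svaiter scheme does not do this in general, and its worst-case exponent on strongly convex functions is $2/(3p-1)$. It remains open how little friction suffices for optimality, and whether the analysis extends to inexact derivatives.

\begin{thebibliography}{99}\small
\bibitem{agaf} A. Agafonov, A. Ashabokov, A. D'yakonov, M. Tak\'a\v{c}, A. Gasnikov, D. Kamzolov. Optimal parameter-free second-order acceleration with inexact Hessians under generalized smoothness. arXiv:2609.32977, 2026.
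\bibitem{ah} N. Agarwal, E. Hazan. Lower bounds for higher-order convex optimization. COLT, 2018.
\bibitem{ass} Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. Math. Program., 2019.
\bibitem{adr} J.-F. Aujol, C. Dossal, A. Rondepierre. Optimal convergence rates for Nesterov acceleration. SIAM J. Optim., 2019.
\bibitem{bai} C. S. Bai. Tight lower bounds under matched high-order H\"older smoothness and uniform convexity. arXiv:2611.05527, 2026.
\bibitem{bb} C. S. Bai, B. Bullins. Tight lower bounds under asymmetric high-order H\"older smoothness and uniform convexity. ICLR, 2025.
\bibitem{bubeck} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Near-optimal method for highly smooth convex optimization. COLT, 2019.
\bibitem{carmon} Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro--Svaiter acceleration. NeurIPS, 2022.
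\bibitem{gas} A. Gasnikov, P. Dvurechensky, E. Gorbunov, E. Vorontsova, D. Selikhanovych, C. Uribe. Optimal tensor methods in smooth convex and uniformly convex optimization. COLT, 2019.
\bibitem{jl} Y. Ji, G. Lan. High-order accumulative regularization for gradient minimization in convex programming. Preprint, 2025.
\bibitem{jiang} B. Jiang, H. Wang, S. Zhang. An optimal high-order tensor method for convex optimization. COLT, 2019.
\bibitem{jtz} L. Jiang, K. Tang, Z. Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878, 2026.
\bibitem{optami} D. Kamzolov, D. Pasechnyuk, A. Agafonov, A. Gasnikov, M. Tak\'a\v{c}. OPTAMI: Global superlinear convergence of high-order methods. arXiv:2410.04083, 2024.
\bibitem{ks} G. Kornowski, O. Shamir. High-order oracle complexity of smooth and strongly convex optimization. Preprint, 2020.
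\bibitem{kg} D. Kovalev, A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. NeurIPS, 2022.
\bibitem{lsy} B. Li, B. Shi, Y. Yuan. Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity. SIAM J. Optim., 2024.
\bibitem{alves} M. Marques Alves. Variants of the A-HPE and large-step A-HPE algorithms for strongly convex problems with applications to accelerated high-order tensor methods. Optim. Methods Softw., 2022.
\bibitem{ms} R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim., 2013.
\bibitem{nes} Y. Nesterov. Implementable tensor methods in unconstrained convex optimization. Math. Program., 2021.
\bibitem{np} Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. Math. Program., 2006.
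\bibitem{rg} J. Renegar, B. Grimmer. A simple nearly optimal restart scheme for speeding up first-order methods. Found. Comput. Math., 2022.
\bibitem{rd} V. Roulet, A. d'Aspremont. Sharpness, restart, and acceleration. SIAM J. Optim., 2020.
\bibitem{sbc} W. Su, S. Boyd, E. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. JMLR, 2016.
\bibitem{thg} A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program., 2017.
\end{thebibliography}

\appendix
\section{Related Works}
Monteiro and Svaiter \cite{ms} obtained the rate $t^{-7/2}$ for second-order methods, with a line search in each iteration. Their scheme was extended to order $p$ in \cite{gas,bubeck,jiang}, and the logarithmic cost of the search was removed in \cite{kg,carmon}. Lines 6 and 7 of Algorithm~\ref{alg}, and the idea of adjusting a guess up or down, come from \cite{carmon}.

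For strongly and uniformly convex functions, lower bounds are given in \cite{ass,ks,bb,bai}. We use them only for comparison. The corresponding upper bounds are known through restarts when $\mu$ and $q$ are given \cite{ass,gas}. The closest superlinear result for an accelerated method is that of Marques Alves \cite{alves}, whose recursion uses $\mu$. Our friction step can be viewed as a version of such a recursion in which $\mu$ is replaced by a quantity of order $1/A_t$. Agafonov et al.\ \cite{agaf} extend global superlinear convergence to inexact Hessians.

Adaptation to unknown growth is usually achieved in stages. Examples are the restart schemes of \cite{rd,rg}, which lose logarithmic factors, and high-order accumulative regularization \cite{jl}. For first-order methods, optimal parameter-free bounds under unknown growth appear in \cite{jtz}.

That extra friction gives faster polynomial decay under growth is known for the differential equation of Nesterov's method \cite{sbc,adr}. Lemma~\ref{lem:envelope} is a discrete estimate of this type that allows arbitrarily long steps. The first-order counterpart of Theorem~\ref{thm:upper} is the linear convergence of Nesterov's convex method on strongly convex functions \cite{lsy}. The construction below uses the equation of \cite{sbc}, interpolation of a prescribed trajectory in the spirit of \cite{thg}, and repeated smoothing as in \cite{ah}.

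\section{Lower Bound for Monteiro--Svaiter Acceleration}\label{ap:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\eta\in(0,1/4)$ and put $\nu=\frac12-\eta$. We choose a large constant $B$, then a much larger constant $s_0$, and finally let $T\to\infty$. Implicit constants depend only on $p$ and $\eta$, and $o(\cdot)$ refers to $T\to\infty$ with $B$ and $s_0$ fixed. Set
\[
H=T^{3p-1+4p\eta},\qquad d=\lceil T\rceil,\qquad\tau=T^{-1-3\eta/2},\qquad\varrho=T^{-2-3\eta}.
\]
Let $\omega_i=1+i/d$ for $1\le i\le d$, $Q=\operatorname{diag}(\omega_i^2)$, and $\la x,y\ra_Q=\la Qx,y\ra$. Then $\|x\|\le\|x\|_Q\le2\|x\|$.

\textbf{Step 1: a continuous trajectory.} Let $\psi(u)=2J_1(u)/u$, where $J_1$ is the Bessel function. Then $\psi$ is entire, $\psi(0)=1$, and $\psi''+3\psi'/u+\psi=0$. For $u\ge1$, the standard asymptotics give
\[
\big(\psi(u),\psi'(u)\big)=\sqrt{8/\pi}\,u^{-3/2}\Big[\big(\cos(u-\tfrac{3\pi}4),-\sin(u-\tfrac{3\pi}4)\big)+O(1/u)\Big].
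\]
Define $Y_i(s)=(\pi\omega_i/(4d))^{1/2}\psi(\omega_is)$, so that $Y''+3Y'/s+QY=0$. Let $m\ge1$ be smooth, with $m=1$ on $[0,s_0]$, $m(s)=(s/s_0)^\nu$ for $s\ge s_0+1$, and first three derivatives $O(m/s)$. Put
\[
X=mY,\qquad b(s)=m(s)(1+s)^{-3/2},\qquad\Gamma=-2m'Y'-(m''+3m'/s)Y,\qquad G=QX+\Gamma.
\]
Then $X''+3X'/s+G=0$. All times below lie in $[0,T+1]$. The definitions give
\begin{equation}\label{eq:size}
\begin{gathered}
\|X\|,\|X'\|,\|X''\|\lesssim b,\qquad\|\Gamma\|,\|\Gamma'\|\lesssim b/s,\qquad\Gamma=0\text{ on }[0,s_0],\\
\Gamma=-\tfrac{2\nu}sX'+O(b/s^2)\quad\text{for }s\ge s_0+1,\\
s_0^{-\nu}T^{-1-\eta}\lesssim b(s)\lesssim(1+s)^{-1}.
\end{gathered}
\end{equation}
In particular, $\tau=o(b)$ uniformly.

For $|u|\le\pi d$, the Dirichlet kernel satisfies
\[
\mathcal D(u):=\Big|\frac1d\sum_ie^{\mathrm i\omega_iu}\Big|=\Big|\frac{\sin(u/2)}{d\sin(u/(2d))}\Big|\le\min\Big\{\frac\pi{|u|},\ 1-c\min\{1,u^2\}\Big\}.
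\]
Up to an error of norm $O(b/s)$, the vector $Q^{1/2}X(s)$ has coordinates $b(s)\sqrt{2/d}\cos(\omega_is-\frac{3\pi}4)$. The vector $X'(s)$ has the same form with $-\sin$ in place of $\cos$. Hence, for $1\le s\le s'$,
\begin{equation}\label{eq:corr}
\begin{gathered}
\|X(s)\|_Q=b(s)(1+O(1/s)),\qquad\|X'(s)\|=b(s)(1+O(1/s)),\\
|\la X(s),X(s')\ra_Q|\le b(s)b(s')\big(\mathcal D(s'-s)+O(1/s)\big).
\end{gathered}
\end{equation}
On bounded time intervals, $\|Y(s)\|^2$ converges uniformly to the positive function $\frac\pi4\int_1^2\omega\psi(\omega s)^2d\omega$ as $d\to\infty$. Therefore $\|X\|\asymp\|G\|\asymp b$ at all times.

Finally, put $A(s)=s^2/4$ and $V=X+sX'/2$. The differential equation becomes
\begin{equation}\label{eq:ode}
(AX)'=A'V,\qquad V'=-A'G.
\end{equation}

\textbf{Step 2: the discrete trajectory.} Start from $x_0=v_0=X(0)$. For given $\lambda_t$, define $a_t,A_t,y_t,v_t$ by the recursions in \eqref{eq:ms}. Put $s(t)=2\sqrt{A_t}$ and $\Gamma_t=\Gamma(s(t))$, and let $x_t$ and $g_t$ solve
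\[
x_t=y_t-\lambda_tg_t,\qquad g_t=Qx_t+\Gamma_t.
\]
Then \eqref{eq:kin} holds with $\xi_t=0$, and $\sqrt{\lambda_t}\le s(t)-s(t-1)\le2\sqrt{\lambda_t}$. We stop at the first index $n$ with $s(n)>T$, and write $b_t=b(s(t))$.

We claim that, if $\lambda_1,\dots,\lambda_t\le\tau^2$, then the errors $e_t=x_t-X(s(t))$ and $w_t=v_t-V(s(t))$ satisfy
\begin{equation}\label{eq:track}
\|e_t\|\lesssim\tau,\qquad\|w_t\|\lesssim s(t)\tau.
\end{equation}
Integrating \eqref{eq:ode} over one step gives
\[
A_te_t=A_{t-1}e_{t-1}+a_tw_t+A_tu_t,\qquad w_t=w_{t-1}-a_tQe_t+u_t',
\]
with $\|u_t\|\lesssim\lambda_tb_t$ and $\|u_t'\|\lesssim s(t)\lambda_tb_t$. So the passage from $(e_{t-1}+u_t,\ w_{t-1}+u_t+u_t')$ to $(e_t,\ w_t+u_t)$ is an accelerated step with zero residual on the function $\frac12\|\cdot\|_Q^2$. Put $\mathcal E_t=(A_t\|e_t\|_Q^2+\|w_t\|^2)^{1/2}$. Lemma~\ref{lem:step} and the triangle inequality give
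\[
\mathcal E_t\le\mathcal E_{t-1}+C(1+s(t))b_t\lambda_t\le\mathcal E_{t-1}+C\lambda_t.
\]
Since $\mathcal E_0=0$ and $\sum_{i\le t}\lambda_i\le\tau s(t)$, this proves \eqref{eq:track}.

We now choose the step sizes inductively. For every trial value $\lambda_t\in(0,\tau^2]$, \eqref{eq:track} gives $\|g_t\|\asymp b_t$. The quantity $\lambda_tHr_t^{p-1}=\lambda_t^pH\|g_t\|^{p-1}$ is continuous in $\lambda_t$ and tends to zero with it. At $\lambda_t=\tau^2$ it is $\gtrsim s_0^{-\nu(p-1)}T^\eta$, so it exceeds $1$. We can therefore choose $\lambda_t\le\tau^2$ with $\lambda_tHr_t^{p-1}=1$.

With this choice, $n\ge T/(2\tau)\ge T^2$. Also, $r_t\lesssim H^{-1/p}$ and $b_t\sqrt{\lambda_t}\asymp H^{-1/(2p)}b_t^{(p+1)/(2p)}$. The last quantity is at least a constant, depending on $s_0$, times $T^{-2-11\eta/4}$. Therefore
\begin{equation}\label{eq:scales}
r_t=o(\varrho),\qquad\varrho=o\big(b_t\,(s(t)-s(t-1))\big).
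\end{equation}
For $s(t)\ge1$, the identity $x_t-x_{t-1}=\frac{a_t}{A_{t-1}}(v_t-x_t)$ and \eqref{eq:track} give
\begin{equation}\label{eq:vel}
x_t-x_{t-1}=(s(t)-s(t-1))\big(X'(s(t))+o(b_t)\big).
\end{equation}

\textbf{Step 3: convex interpolation.} For $1\le t\le n$, put $\varphi_t=\sum_{l\le t}\la\Gamma_l,x_l-x_{l-1}\ra$ and
\[
F_t(x)=\tfrac12\|x\|_Q^2+\varphi_t+\la\Gamma_t,x-x_t\ra-\tfrac{1-\eta}2\big(\|x-x_t\|_Q-2\varrho\big)_+^2.
\]
We claim that $F_i(x)\le F_t(x)$ whenever $\|x-x_t\|\le\varrho$. The last term of $F_t$ vanishes there. So it suffices to show, for $i\ne t$, that
\begin{equation}\label{eq:dom}
I:=\varphi_i-\varphi_t+\la\Gamma_i,x_t-x_i\ra+\la\Gamma_i-\Gamma_t,x-x_t\ra\le\tfrac{1-\eta}2\big(\|x_t-x_i\|_Q-4\varrho\big)_+^2.
\end{equation}
Let $s<s'$ be the times $s(i)$ and $s(t)$ in increasing order. If $s'\le s_0$, then $I=0$. So assume $s'>s_0$.

\emph{Near pairs: $s'-s\le B$.} Up to sign, the first three terms of $I$ equal the sum of $\la\Gamma_i-\Gamma_l,x_l-x_{l-1}\ra$ over the steps between $i$ and $t$. By \eqref{eq:size}, \eqref{eq:scales} and \eqref{eq:vel},
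\[
|I|\lesssim b(s)^2(s'-s)^2/s_0.
\]
On the other hand, $\|x_t-x_i\|_Q\gtrsim b(s)\min\{1,s'-s\}$. When $s'-s$ is below a small constant, this follows from \eqref{eq:vel}, $\|X'\|\asymp b$ and $\|X''\|\lesssim b$. Otherwise it follows from \eqref{eq:corr} and \eqref{eq:track}. By \eqref{eq:scales}, the term $4\varrho$ is negligible. So \eqref{eq:dom} holds once $s_0/B^2$ is large.

\emph{Far pairs: $s'-s>B$.} Put $P=\|X(s)\|_Q^2$, $\bar s=\max\{s,s_0\}$ and $\epsilon=B^{-1}+s_0^{-1/2}$. For large $T$,
\begin{equation}\label{eq:far}
\|x_t-x_i\|_Q^2\ge(1-O(\epsilon))P,\qquad b(\bar s)^2\le(1+O(\epsilon))P.
\end{equation}
For $s\ge\sqrt{s_0}$ this follows from \eqref{eq:corr} and \eqref{eq:track}. For $s<\sqrt{s_0}$ it follows from \eqref{eq:track}, $\|X(s)\|\gtrsim s_0^{-3/4}$ and $\|X(s')\|+b(\bar s)\lesssim s_0^{-3/2}$.

Next, \eqref{eq:size}, \eqref{eq:corr} and \eqref{eq:vel} give
\[
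|\varphi_i-\varphi_t|\le(1+O(\epsilon))\int_{\bar s}^\infty\frac{2\nu\,b(u)^2}{u}\,du+O(\epsilon)\,b(\bar s)^2=\Big(\frac{2\nu}{3-2\nu}+O(\epsilon)\Big)b(\bar s)^2.
\]
The other terms of $I$ are $O(\epsilon P)$, and $\frac{2\nu}{3-2\nu}\le\frac12-\eta$. Thus $I\le(\frac12-\eta+O(\epsilon))P$. By \eqref{eq:far}, the right-hand side of \eqref{eq:dom} is at least $(\frac12-\frac\eta2-O(\epsilon))P$. So \eqref{eq:dom} holds for large $B$ and $s_0$.

\textbf{Step 4: smoothing.} The Huber function $u\mapsto\frac12\|u\|_Q^2-\frac12(\|u\|_Q-2\varrho)_+^2$ is convex and $4\varrho$-Lipschitz. Hence
\[
\max_tF_t(x)=\tfrac\eta2\|x\|_Q^2+F(x),
\]
where $F$ is convex and $O(1)$-Lipschitz.

Let $k$ be a product density on the cube of half-width $\varrho/(2p\sqrt d)$. Take each factor to be a rescaling of one fixed even density that is the square of a smooth bump function. For a unit vector $u$, Cauchy--Schwarz gives
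\[
\int|\partial_uk|\le\Big(\int(\partial_uk)^2/k\Big)^{1/2}\lesssim\sqrt d/\varrho,
\]
since the cross terms between coordinates integrate to zero. Let $k^{*p}$ be the $p$-fold convolution of $k$, and define
\[
f=\tfrac\eta2\|\cdot\|_Q^2+F*k^{*p}.
\]
This function is $\eta$-strongly convex. To bound $D^{p+1}f$, place one derivative on $F$ and one on each copy of $k$. Since $p\ge2$,
\[
L_p\lesssim(\sqrt d/\varrho)^p\lesssim T^{5p/2+3p\eta}=o(H).
\]
So $L_p\le M/p$ for large $T$.

The kernel $k^{*p}$ is even and supported in the ball of radius $\varrho/2$. By Step 3, on the ball of radius $\varrho/2$ around $x_t$,
\[
f(x)=\tfrac12\|x\|_Q^2+\la\Gamma_t,x\ra+\text{const}.
\]
By \eqref{eq:scales}, $y_t$ is an interior point of this ball. So $\Phi_{y_t,p}$ is this quadratic, and $\nabla f(x_t)=g_t$. The identity $g_t+Hr_t^{p-1}(x_t-y_t)=0$ now says that $x_t=\T(y_t)$. Thus Step 2 describes the first $n$ iterations of an exact run on $f$.

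\textbf{Step 5: conclusion.} Moving from $x_t$ a distance $\varrho/2$ along $-g_t$ shows that
\[
\Delta(x_t)\gtrsim\varrho\,b_t\gtrsim s_0^{-\nu}T^{-3-4\eta}\qquad\text{for }1\le t\le T^2.
\]
Since $x_0=y_1$, we have $\|x_0-x^*\|\le\|\nabla f(x_0)\|/\eta\le R_0$, where $R_0$ depends only on $p$ and $\eta$. With $\mu=\eta$ and $R=R_0$, we get $\kappa\asymp T^{3p-1+4p\eta}\ge T^5$. So $\Delta(x_t)\ge\mu R^2/\kappa$ for $1\le t\le T^2$ and large $T$.

If $\eta$ is small in terms of $\eta_0$, then $T^2\ge\kappa^{2/(3p-1)-\eta_0}$ for large $T$. Every large $\kappa$ arises from some $T$. Rescaling $x$ and $f$ preserves exact runs and $\kappa$, and it gives all triples $(M,\mu,R)$ with that value of $\kappa$.
\end{proof}

\end{document}
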